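\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathcal{H}_{\kappa}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Ck}{C_{\kappa}}
\newcommand{\offset}{\sup_{\rho^{\otimes n}}\Delta_{\Phi,n}}

\begin{document}
\begin{frontmatter}

\title{Latent Space Consistency of Wasserstein Autoencoders:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wasserstein Autoencoder (WAE) must match its encoded data to a prescribed latent law. Chakrabarty, Basu and Das bound the Maximum Mean Discrepancy (MMD) between the two, up to a total variation offset, for a suitable ReLU encoder. We give a short, self-contained proof of their theorem by comparing the sample size $n$ with the number of network parameters. If the parameters are plentiful, the bias of an explicit encoder is of the order of the sampling error. If they are scarce, the offset exceeds the bias. The excess loss is therefore $\mathcal{O}(\sqrt{k/n})$, where $k$ is the latent dimension, uniformly in the width and depth. Neither group invariance nor a Lipschitz condition on the kernel is needed. The same network also yields their reconstruction theorem.
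\end{abstract}

\end{frontmatter}

\section{Introduction}

Variational Autoencoders \cite{KW} generate new observations by decoding draws from a simple latent law. The Wasserstein Autoencoder (WAE) \cite{WAE} bases this scheme on optimal transport. An encoder carries the input law $\mu$ on $\R^d$ towards a target $\rho$ on $\R^k$, $k<d$, and a decoder carries it back. In a WAE-MMD, the first task is scored by the Maximum Mean Discrepancy between the encoded sample and $\rho$. The main theorem of Chakrabarty, Basu and Das \cite[Theorem 3.15]{CBD} is a finite-sample bound on this latent loss. Our purpose is to prove it by elementary means.

\subsection{On Related Literature}

Latent consistency up to an offset was studied under total variation in \cite{CD}, and then under MMD in \cite{CBD}.\footnote{All numbering and comments refer to the arXiv version of December 2023. We have not compared it with the text of the later article \cite{CBDj}.} The proof in \cite{CBD} passes through an information preservation theorem, which rests on a perturbation estimate for the squared MMD, Kantorovich duality and the Wasserstein convergence rate of empirical measures. It then invokes the deep approximation theorem of Shen, Yang and Zhang \cite{SYZ}, symmetrization over a group, and a Rademacher bound of Chen et al.\ \cite{Chen}. We need none of these.

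The work closest to our method is that of Yang, Li and Wang \cite{YLW}, which \cite{CBD} uses for the decoder. They replace a target law by a discrete one and push a univariate law onto it, obtaining an MMD approximation error of order $(W^2L)^{-1/2}$ at width $W$ and depth $L$. We apply their strategy to the encoder. Our Lemma \ref{lem:transport} is their discrete approximation lemma, up to constants and the choice of metric. They derive it by extending the spline construction of Daubechies et al.\ \cite{DDFHP}. From the latter we borrow two ideas: one neuron can serve many disjoint intervals, and a spare channel can collect partial sums. We prove the lemma in full, using truncated ramps in place of the hat basis and separated index classes of \cite{DDFHP}.

Our other ingredients are standard. Lemma \ref{lem:sampling} is the usual bound for empirical kernel means \cite{Gretton,TSM}, and its use to select a discrete approximation is Maurey's method; see \cite{Barron}. The dimension count behind Lemma \ref{lem:offset} is the usual obstruction to interpolating more points than there are parameters \cite{YLW,Madden}. What we add is the observation that this count bounds the offset from below in exactly the range where the approximation error is too large.

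\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We prove the latent consistency theorem of \cite{CBD} [Theorem \ref{thm:CBD}] from three short lemmas. Beyond basic measure theory, the only result quoted is McDiarmid's inequality.
\item The proof gives more under fewer hypotheses [Theorem \ref{thm:main}]. One non-random encoder serves all sample sizes, the bound does not involve $d$, and a companion bound has no offset.
\item The same construction gives the reconstruction theorem of \cite{CBD} without convergence rates for empirical measures [Theorem \ref{thm:recon}].
\end{enumerate}
The proofs are collected in the Appendix.

\section{Preliminaries}

We write $f_{\#}\pi$ for the image of a law $\pi$ under a map $f$, and $\hat\pi_n$ for the empirical measure of $n$ independent draws from $\pi$. Total variation is $\dTV(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$. Also, $x\vee y=\max\{x,y\}$ and $\sigma(x)=x\vee0$.

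\begin{definition}[Maximum Mean Discrepancy]
Let $\kappa$ be a continuous positive definite kernel on $\Omega_z\subseteq\R^k$ with $\kappa(z,z)\le\Ck$, and let $\mathcal H_\kappa$ be its reproducing kernel Hilbert space. Put $K(z)=\kappa(z,\cdot)$. For laws $\pi,\pi'$ on $\Omega_z$,
\[
\dH(\pi,\pi')=\Big\|\int K\,d\pi-\int K\,d\pi'\Big\|_{\mathcal H_\kappa}.
\]
Since $\|K(z)\|^2=\kappa(z,z)\le\Ck$, we have $\dH\le2\sqrt{\Ck}\,\dTV$.
\end{definition}

\begin{definition}[ReLU Networks]
The class $\Phi(W,L)_p^q$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$ from $\R^p$ to $\R^q$. Here the $A_i$ are affine, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $W$ units. Padding with zeros, we may take each to have exactly $W$.
\end{definition}

\subsection{Problem Setup and Background}

The latent loss of an encoder $\phi$ is $\dH(\phi_{\#}\hat\mu_n,\rho)$. It is measured in \cite{CBD} against the error of the minimum distance encoder,
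\begin{equation}\label{eq:Delta}
\Delta_{\Phi,n}=\inf_{\psi\in\Phi(W,L)_d^k}\dTV\big(\psi_{\#}\hat\mu_n',\hat\rho_n\big).
\end{equation}
Here $\hat\mu'_n$ is built from $n$ draws from $\mu$, which may or may not be those behind $\hat\mu_n$. The \emph{offset} $\offset$ is the supremum of \eqref{eq:Delta} over the latent samples forming $\hat\rho_n$.

\subsection{Data Distributions}

The setting of \cite{CBD} is as follows. The law $\mu$ has a Sobolev density on a compact set $\Omega_x$ of diameter $B_x$. The law $\rho$ has a density bounded below on a compact convex set $\Omega_z$, and is invariant under a finite group $\Sigma$. The kernel is bounded by $\Ck$ and strongly invariant, meaning that $K$ is Lipschitz. It is also $\Sigma$-invariant, with $\kappa(sz,z)\le\varsigma\Ck$ for some $\varsigma\in(0,1)$, all $s\ne\mathrm{id}$ and all $z$ in a fundamental domain. For the latent loss we keep only the following consequences.

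\begin{assumption}\label{ass}
The laws $\mu$ and $\rho$ have Lebesgue densities, and $\rho$ is carried by a closed convex set $\Omega_z$. On this set, $\kappa$ is continuous and $\kappa(z,z)\le\Ck$, where $\Ck>0$.
\end{assumption}

In particular, a Gaussian latent law is allowed.

\section{Latent Space Consistency}

We first state the result to be proved. Put $\gamma=1+\varsigma(|\Sigma|-1)$ and $B=B_x^2\vee4\Ck\gamma$. The constant $L_g>0$ below is the Lipschitz constant of an auxiliary map in \cite{CBD}; for us it is arbitrary.

\begin{theorem}[Latent Consistency {\cite[Theorem 3.15]{CBD}}]\label{thm:CBD}
In the setting of \cite{CBD}, let $N_1,N_2$ be positive integers. There is an encoder $\phi\in\Phi(W,L)_d^k$, with $W=\mathcal O(d\lfloor N_1^{1/d}\rfloor\vee(N_1+1))$ and $L=\mathcal O(N_2)$, such that for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
&\dH(\phi_{\#}\hat\mu_n,\rho)-\sqrt{\Ck}\offset\nonumber\\
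&\quad\le\sqrt{c_nL_g}\Big(\frac{B}{2n}\ln\frac2\delta\Big)^{\frac14}
+\mathcal O\big(\sqrt{c_n}\,(d^2n)^{-\frac1{2d}}\big)\nonumber\\
&\qquad+\sqrt{\frac{2\Ck}{n}}\Big[1+\sqrt{\gamma/|\Sigma|}\Big]
+\mathcal O\big(\sqrt{dD_n}\,(N_1N_2)^{-\frac2d}\big),\label{eq:CBD}
\end{align}
where the sequences $c_n$ and $D_n$ decrease to $0$ almost surely.
\end{theorem}

\subsection{Encoder maps}

Our first lemma is used twice: to replace $\rho$ by a discrete law, and to control the encoded sample.

\begin{lemma}[Sampling]\label{lem:sampling}
Every law $\pi$ on $\Omega_z$ satisfies $\E\,\dH(\hat\pi_n,\pi)^2\le\Ck/n$. Moreover, with probability at least $1-\delta$,
\[
\dH(\hat\pi_n,\pi)\le\sqrt{\Ck/n}\,\big(1+\sqrt{2\ln(1/\delta)}\big).
\]
\end{lemma}

A network has about $W^2L$ parameters. The next lemma says that it can produce about that many atoms by reading a single input coordinate.

\begin{lemma}[Transport onto a Discrete Law; cf.\ \cite{YLW}]\label{lem:transport}
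Let $\lambda$ be a law with a density on $\R^p$, and let $Y\subseteq\R^q$ be convex. Let $W\ge7q+1$, $L\ge2$, and put $a=\lfloor W/8\rfloor$, $b=\lfloor WL/(48q)\rfloor$. For every law $\nu$ carried by at most $ab$ points of $Y$ and every $\varepsilon\in(0,1)$, there is $\psi\in\Phi(W,L)_p^q$ with values in $Y$ such that $\dTV(\psi_{\#}\lambda,\nu)\le\varepsilon$.
\end{lemma}

Conversely, a network cannot hit more random targets than it has parameters.

\begin{lemma}[Size of the Offset]\label{lem:offset}
Let $P$ be the number of weights and biases in $\Phi(W,L)_d^k$. If $\rho$ has a density, then for every input sample, $\Delta_{\Phi,n}\ge1-P/n$ for $\rho^{\otimes n}$-almost every latent sample.
\end{lemma}

The first two lemmas give an encoder whose bias is of order $(W^2L)^{-1/2}$ and at most $\sqrt{\Ck}/2$. For $n<4W^2L$, this bias is $\mathcal O(n^{-1/2})$. For larger $n$, the third lemma makes the offset at least $1/2$. With the constants filled in, this is the whole proof of the next result.

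\begin{theorem}[Latent Consistency at the Parametric Rate]\label{thm:main}
Under Assumption \ref{ass}, let $W\ge24d$ and $L\ge2$. There is a non-random $\phi\in\Phi(W,L)_d^k$ with values in $\Omega_z$ such that, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, both
\begin{equation}\label{eq:main}
\dH(\phi_{\#}\hat\mu_n,\rho)-\sqrt{\Ck}\offset\le\sqrt{\frac{\Ck}{n}}\Big(81\sqrt k+\sqrt{2\ln(1/\delta)}\Big)
\end{equation}
and
\begin{equation}\label{eq:free}
\dH(\phi_{\#}\hat\mu_n,\rho)\le40\sqrt{\frac{k\Ck}{W^2L}}+\sqrt{\frac{\Ck}{n}}\Big(1+\sqrt{2\ln(1/\delta)}\Big).
\end{equation}
\end{theorem}

Theorem \ref{thm:CBD} follows because the right side of \eqref{eq:main} equals the first term of \eqref{eq:CBD} when $c_n$ is a suitable multiple of $n^{-1/2}$. The other three terms are not needed.

\begin{remark}[Conventions]
Where \cite{CBD} admits several readings, we have taken the most demanding. Total variation appears there both as $\dTV$ and as $2\dTV$, and we subtract the smaller. Replacing the infimum in \eqref{eq:Delta} by the value at $\phi$, or restricting it to networks with values in $\Omega_z$, can only enlarge the offset. The encoder in \cite{CBD} may be probabilistic, and ours is a deterministic special case. Finally, $\hat\rho_n$ may be replaced by its average over $\Sigma$, since the proof of Lemma \ref{lem:offset} covers that case too.
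\end{remark}

\begin{remark}[The Vanishing Sequences]
The proof in \cite{CBD} takes $c_n$ to be $\int\sqrt{\kappa(g(x),g(x))}\,|\hat\mu_n-\mu|(dx)$ for a Lipschitz map $g$. As $\hat\mu_n$ and $\mu$ are mutually singular, this equals $2\sqrt{\Ck}$ whenever $\kappa(z,z)\equiv\Ck$. We therefore do not use that formula, and instead exhibit sequences that vanish as the statement requires.
\end{remark}

\section{Reconstruction Consistency}

Lemma \ref{lem:transport} places no condition on the relative sizes of $p$ and $q$, so it also supplies a decoder. Let $W^1_{c_x}$ be the $1$-Wasserstein distance for a metric $c_x$ induced by a norm on $\R^d$.

\begin{theorem}[Reconstruction]\label{thm:recon}
Let $\rho$ have a density, and let $\mu$ have compact support $\Omega_x$ of diameter $B_x$. For $W\ge7d+1$ and $L\ge2$, there is $D\in\Phi(W,L)_k^d$ such that every law $\pi$ on $\R^k$ satisfies
\[
W^1_{c_x}(\mu,D_{\#}\pi)\le B_x\,\dTV(\pi,\rho)+A\,(W^2L)^{-1/d},
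\]
where $A$ depends only on $d$, $c_x$ and $B_x$.
\end{theorem}

Take $\pi=E_{\#}\hat\mu_n$, where the possibly probabilistic encoder $E$ has latent loss at most $t$ in total variation. If $n=\mathcal O(W^2L/d)$, the reconstruction error is at most $B_xt+\mathcal O(n^{-1/d})$. Taking expectations gives \cite[Theorem 4.2]{CBD}.

\section{Discussion and Future Work}

The proof also shows how to interpret latent consistency up to an offset. For a fixed architecture the offset tends to $1$, so \eqref{eq:CBD} and \eqref{eq:main} do not imply that the latent loss becomes small. That conclusion comes from \eqref{eq:free}: once $W^2L\ge n$, the loss itself is $\mathcal O(\sqrt{k/n})$ at any fixed confidence level.

Like the theorems they recover, our results assert existence. The networks are built from $\mu$ and $\rho$, and their Lipschitz constants may be large. It would be interesting to know which rates survive under a bound on those constants, or for networks obtained by training.

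\section*{Appendix: Technical Proofs}

We use McDiarmid's inequality \cite{McD} in the following form. If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c$, then $F\le\E F+c\sqrt{(n/2)\ln(1/\delta)}$ with probability at least $1-\delta$.

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
For independent $Z_i\sim\pi$, the vectors $K(Z_i)-\E K(Z_i)$ are independent and centered. Hence
\[
\E\,\dH(\hat\pi_n,\pi)^2=\frac1n\E\|K(Z_1)-\E K(Z_1)\|^2\le\frac{\Ck}{n}.
\]
Thus $\dH(\hat\pi_n,\pi)$ has mean at most $\sqrt{\Ck/n}$, and McDiarmid's inequality applies with $c=2\sqrt{\Ck}/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
\emph{The map.} A translation can be absorbed in the output bias, so assume $0\in Y$. Splitting atoms if necessary, write $\nu=\sum_{l=1}^{ab}w_l\delta_{y_l}$ with all $w_l>0$. Under $\lambda$, the first coordinate $u$ has a continuous distribution function. So there are disjoint compact intervals, ordered from left to right, in which $u$ falls with probabilities $(1-\varepsilon)w_l$. Choose trapezoid functions $T_l:\R\to[0,1]$ with disjoint compact supports and four knots each, such that $T_l=1$ on the $l$th interval. Then $f=\sum_ly_lT_l$ takes values in $Y$. The law of $f(u)$ is at least $(1-\varepsilon)\nu$, so it is within $\varepsilon$ of $\nu$ in total variation. It remains to compute $f(u)$ by a network.

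\emph{Sharing units.} Group the trapezoids into $a$ runs of $b$ consecutive ones, so that $f=f_1+\dots+f_a$. The $4b$ knots $\tau_{ij}$ of the $i$th run span a compact interval $J_i$, and $f_i(u)=\sum_jc_{ij}\sigma(u-\tau_{ij})$, where $c_{ij}\in\R^q$ are the jumps in slope. Enlarge the $J_i$ to disjoint bounded open intervals $I_i$. Let $h_{ij}$ be the continuous function that equals $u-\tau_{ij}$ on $J_i$, vanishes off $I_i$, and is affine on each component of $I_i\setminus J_i$. Then
\[
f_i=\sum_jc_{ij}\,\sigma(h_{ij}).
\]
This is clear on $J_i$ and off $I_i$. On a component of $I_i\setminus J_i$ no $h_{ij}$ changes sign, so the right side is affine; it vanishes at both ends, hence throughout.

For fixed $j$, at most one of $h_{1j},\dots,h_{aj}$ is nonzero at any point. Taking positive and negative parts of the $c_{ij}$ coordinatewise, we get
\begin{equation}\label{eq:share}
f=\sum_{j=1}^{4b}\Big[\sigma\Big(\sum_{i}c_{ij}^{+}h_{ij}\Big)-\sigma\Big(\sum_{i}c_{ij}^{-}h_{ij}\Big)\Big].
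\end{equation}
This expression uses $8qb$ scalar ReLU units.

\emph{The layers.} The first layer computes $\sigma(u-e)$ for the $4a$ endpoints $e$ of the $I_i$ and $J_i$. Every $h_{ij}$ is a linear combination of these values. Each later layer copies them and evaluates up to $W-4a-q$ of the units in \eqref{eq:share}. Its remaining $q$ units hold the signed sum of those evaluated earlier, shifted by a constant to stay positive; this is possible because the $h_{ij}$ are bounded. The output map adds the last batch and removes the shift. There is enough room, since $4a\le W/2$ and $q\le W/7$ give
\[
(W-4a-q)(L-1)\ge\frac W3\cdot\frac L2\ge8qb.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
Assume $n>P$. Let $x_1,\dots,x_n$ be the inputs, $Z_1,\dots,Z_n$ the latent sample, and $\psi_\theta$ the network with parameters $\theta\in\R^P$. Fix distinct indices $i_0,\dots,i_P$ and arbitrary indices $j_0,\dots,j_P$. The map
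\[
\theta\mapsto\big(\psi_\theta(x_{j_0}),\dots,\psi_\theta(x_{j_P})\big)\in\R^{k(P+1)}
\]
is locally Lipschitz and $k(P+1)>P$, so its image is Lebesgue-null. The vector $(Z_{i_0},\dots,Z_{i_P})$ has a density and almost surely avoids this image. There are finitely many choices of indices. Hence almost surely, for all $\theta$ at once, at most $P$ of the $Z_i$ lie in $S_\theta=\{\psi_\theta(x_1),\dots,\psi_\theta(x_n)\}$. This set has mass $1$ under $(\psi_\theta)_{\#}\hat\mu_n'$ and at most $P/n$ under $\hat\rho_n$, which proves the lemma.

If $\rho$ is $\Sigma$-invariant, the same argument applies to $(s_0Z_{i_0},\dots,s_PZ_{i_P})$ for all $s_0,\dots,s_P\in\Sigma$. So at most $P$ of the orbits $\Sigma Z_i$ meet $S_\theta$, and the bound also holds for the $\Sigma$-average of $\hat\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m=\lfloor W/8\rfloor\lfloor WL/(48k)\rfloor$. Since $W\ge24d\ge48$ and $k<d$, we have $m\ge6$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we also have $m\ge W^2L/(1536k)$.

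By Lemma \ref{lem:sampling}, some realization $\nu$ of $\hat\rho_m$ satisfies $\dH(\nu,\rho)\le\sqrt{\Ck/m}$. Let $\phi$ be the network that Lemma \ref{lem:transport} gives for this $\nu$, with $\lambda=\mu$ and $Y=\Omega_z$. As $6>2^2$ and $1536<40^2$, a small enough $\varepsilon$ yields
\begin{equation}\label{eq:bias}
\beta:=\dH(\phi_{\#}\mu,\rho)\le\sqrt{\Ck}\Big(\frac1{\sqrt m}+2\varepsilon\Big)\le\sqrt{\Ck}\min\Big\{\frac12,\,40\sqrt{\frac{k}{W^2L}}\Big\}.
\end{equation}

The number of parameters is $P\le(L+1)W(W+1)\le2W^2L$. If $n\ge4W^2L$, Lemma \ref{lem:offset} shows that the offset is at least $1/2$, so $\beta\le\sqrt{\Ck}\offset$. If $n<4W^2L$, then $\beta\le80\sqrt{k\Ck/n}$. In either case, the triangle inequality gives, for every sample,
\begin{equation}\label{eq:sure}
\dH(\phi_{\#}\hat\mu_n,\rho)-\sqrt{\Ck}\offset\le80\sqrt{\frac{k\Ck}{n}}+\dH(\phi_{\#}\hat\mu_n,\phi_{\#}\mu).
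\end{equation}
As $\phi$ is non-random, Lemma \ref{lem:sampling} with $\pi=\phi_{\#}\mu$ bounds the last term with probability at least $1-\delta$. This proves \eqref{eq:main}. Adding the same bound to \eqref{eq:bias} proves \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CBD}]
Apply Theorem \ref{thm:main} with $W=24(d\lfloor N_1^{1/d}\rfloor\vee(N_1+1))$ and $L=2N_2$; any larger constants work too. Take $D_n=1/n$ and
\[
c_n=\frac{\Ck\big(81\sqrt k+\sqrt{2\ln(1/\delta)}\big)^2}{L_g\sqrt{(B/2)\ln(2/\delta)}}\;n^{-1/2}.
\]
The first term on the right of \eqref{eq:CBD} is then the right side of \eqref{eq:main}, and the other terms are nonnegative. This proves the theorem.

One can also choose $c_n$ independently of $\delta$. Let $e_n$ be the right side of \eqref{eq:sure}, and put $c_n=L_g^{-1}\sup_{j\ge n}e_j^2\sqrt{2j/(B\ln2)}$. The first term of \eqref{eq:CBD} is now at least $e_n$ for every $\delta\in(0,1)$. Lemma \ref{lem:sampling} with $\delta=j^{-2}$ and the Borel--Cantelli lemma give $e_j^2=\mathcal O(j^{-1}\ln j)$ almost surely, so $c_n$ decreases to $0$ almost surely.
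\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recon}]
Take $a,b$ as in Lemma \ref{lem:transport} with $q=d$, and put $m=ab\vee1$. Then $m\ge W^2L/(1536d^2)$. Indeed, for $b\ge1$ this follows from $\lfloor x\rfloor\ge x/2$, while $b=0$ forces $W^2L\le(WL)^2/2<1152d^2$.

Enclose $\Omega_x$ in a cube of side $\mathcal O(B_x)$ and partition it into $\lfloor m^{1/d}\rfloor^d$ equal subcubes. Move the $\mu$-mass of each subcube to one point of $\Omega_x$ in it. The resulting law $\nu$ has at most $m$ atoms, and $W^1_{c_x}(\mu,\nu)=\mathcal O(B_xm^{-1/d})$, with constants depending only on $d$ and $c_x$.

Let $Y$ be the convex hull of $\Omega_x$, which also has diameter $B_x$. Lemma \ref{lem:transport} gives a network $D$ with values in $Y$ and $\dTV(D_{\#}\rho,\nu)\le m^{-1/d}$; if $m=1$, take $D$ constant. For laws on $Y$, leaving the common mass in place shows that $W^1_{c_x}\le B_x\dTV$. Push-forwards do not increase $\dTV$, so
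\[
W^1_{c_x}(\mu,D_{\#}\pi)\le W^1_{c_x}(\mu,\nu)+B_xm^{-1/d}+B_x\,\dTV(\rho,\pi).
\]
The lower bound on $m$ completes the proof.
\end{proof}

\end{document}
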